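# StablePCA: An Elementary Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

StablePCA seeks a subspace that explains much variance in every one of several data sources. Its main guarantee, due to Wang, Liu, Lei, Bach and Guo, bounds the population suboptimality of a Mirror-Prox algorithm by a sampling error, governed by the effective rank, plus an optimization error of order $1/T$. We give a short, self-contained proof with an explicit constant. For the sampling error, we observe that a quadratic form that is small outside a set of tiny Gaussian measure has small norm, because each of its values is a second difference of three values outside that set. This reduces dimension-free covariance concentration to a scalar Chernoff bound. For the optimization error, we work directly with the update formulas and a linear potential. The argument also permits larger steps, which save a factor $2\sqrt k$ in the optimization error. Finally, we correct a misprinted step size in the original statement.

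## 1 Introduction

When data come from several sources, a useful low-dimensional representation should serve all of them. Wang et al. (2025) formalize this aim as StablePCA, which maximizes the smallest explained variance over the sources. They relax the rank constraint to the Fantope and apply Mirror-Prox. Their main result, Theorem 2 of that paper, shows that the output approaches the population optimum as the sample size $n$ and the number of iterations $T$ grow.

The original proof draws on two bodies of theory. The optimization half develops Mirror-Prox for general mirror maps, imports the strong convexity of matrix entropy, and identifies the updates through KKT conditions and von Neumann's trace inequality. The statistical half imports a matrix deviation inequality that rests on Talagrand's majorizing measure theorem. How much of this does the result need?

### 1.1 Our results and contributions

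We prove the theorem from the spectral theorem, the Cauchy–Schwarz and Markov inequalities, Fubini's theorem, and the formula for the Gaussian density. No concentration or convergence theorem is invoked. Our contributions are as follows.

1. We pass from accuracy in one direction to accuracy in operator norm by a three-point argument (Proposition 1). It uses no nets, chaining, variational formula or high moments. This is the main new step.
2. We bound the optimization error directly from the update formulas (Theorem 1). The two halves together give the main theorem, and its certificate version, with the constant $8+200\sigma^2$ (Theorem 2).
3. We resolve a discrepancy in the original paper, whose statement and proof use step sizes that differ by a factor $\log(d/k)$. We prove the full bound for the step sizes in the proof, and show that it is false for those printed in the statement (Proposition 2).

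### 1.2 Related literature

**Dimension-free covariance bounds.** The effective-rank bound is due to Koltchinskii and Lounici (2017). Wang et al. derive it from Liaw et al. (2017). Simpler routes are known. Zhivotovskiy (2024) uses the variational formula for relative entropy with truncated Gaussian posteriors. Cohen, Nelson and Woodruff (2016) obtain bounds of this type by cutting the spectrum into blocks and applying a finite-dimensional embedding bound to each pair of blocks.

The closest proof is that of Bahmani (2025, Theorem 3), and we share its use of a Gaussian test vector and Fubini's theorem. That proof averages a high moment of the quadratic form. It therefore needs symmetrization, Latała's moment inequality, high moments of $g^\top\Sigma g$, and an anti-concentration estimate obtained by coupling. We average the indicator of a scale-invariant failure event instead. A scalar tail bound and the mean of $g^\top\Sigma g$ then suffice, and a second difference replaces anti-concentration.

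**Self-correction and Gaussian shifts.** Recovering a value of a polynomial from random points on a line is the idea behind self-correction (Gemmell et al., 1991). The Gaussian change of measure is classical and appears, for example, in the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Chapter 3). We are not aware of their earlier combination in the form of Proposition 1.

**Mirror-Prox.** The cancellation in the proof of Theorem 1 is Nemirovski's (2004), in the short form given by Cohen, Sidford and Tian (2021). Eigenvalue capping goes back to Warmuth and Kuzmin (2008). Lemma 2 is a known form of the quantum Pinsker inequality, which we prove by the two-eigenbasis calculation familiar from Nussbaum and Szkoła (2009). We claim no novelty for these ideas. Our arrangement avoids prox problems, derivatives of matrix entropy, and the computation of its range.

### 1.3 Notations

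We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, use $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm, and denote the probability simplex in $\mathbb R^L$ by $\Delta^L$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$. The sub-Gaussian norm is $\|\xi\|_{\psi_2}=\inf\{c>0:\mathbb E e^{\xi^2/c^2}\le2\}$. Throughout, $1\le k<d$ and $L\ge2$, so that the step sizes below are defined.

## 2 StablePCA: Definitions and Algorithm

This section recalls the problem and the algorithm of Wang et al. (2025).

### 2.1 Fantope Relaxation

Source $l\in\{1,\dots,L\}$ supplies $n_l$ i.i.d. copies $X_i^{(l)}$ of a random vector $X^{(l)}\in\mathbb R^d$, not necessarily centered. Put $n=\min_l n_l$ and
$$
\Sigma^{(l)}=\mathbb E X^{(l)}X^{(l)\top}\ne0,\qquad \widehat\Sigma^{(l)}=\frac1{n_l}\sum_{i=1}^{n_l}X_i^{(l)}X_i^{(l)\top},\qquad \widehat\Sigma(\omega)=\sum_l\omega_l\widehat\Sigma^{(l)}\quad(\omega\in\mathbb R^L).
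$$
The population and empirical objectives are
$$
f(M)=\min_l\langle\Sigma^{(l)},M\rangle,\qquad \hat f(M)=\min_l\langle\widehat\Sigma^{(l)},M\rangle .
$$
By linearity, these are also the minima over all mixtures of the sources. The original problem maximizes $f$ over the set $\mathcal P^k$ of rank-$k$ orthogonal projections. The relaxed problem maximizes it over the Fantope
$$
\mathcal F^k=\{M=M^\top:\ 0\preceq M\preceq I,\ \operatorname{Tr}M=k\}\supseteq\mathcal P^k .
$$

### 2.2 Mirror-Prox Algorithm with Certificate

Let $Z\in\mathcal F^k$ be positive definite and let $S$ be symmetric. Diagonalize $\log Z+S=\sum_i\lambda_iv_iv_i^\top$ and set
$$
\Pi_k(Z,S)=\sum_i\min\{e^{\lambda_i+\nu},1\}\,v_iv_i^\top ,
$$
with $\nu\in\mathbb R$ chosen to make the trace $k$. This is again a positive definite element of $\mathcal F^k$.

For $k=1$ the cap is inactive, so $\Pi_1(Z,S)$ is proportional to $\exp(\log Z+S)$. We identify vectors in $\mathbb R^L$ with diagonal matrices. The exponential-weights update on $\Delta^L$ is then also given by $\Pi_1$.

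For a pair $z=(M,\omega)$, let
$$
G(z)=\Big(\widehat\Sigma(\omega),\ -\big(\langle\widehat\Sigma^{(l)},M\rangle\big)_{l\le L}\Big).
$$
Given step sizes $\eta_M,\eta_\omega>0$, a *step from $z$ along $(S,b)$* leads to the pair $\big(\Pi_k(M,\eta_MS),\,\Pi_1(\omega,\eta_\omega b)\big)$. In this notation, Algorithm 1 of Wang et al. reads as follows.

> **Algorithm 1.** Start at $z^0=(\frac kdI,\frac1L\mathbf 1)$. For $j=0,\dots,T-1$:
>
> - step from $z^j$ along $G(z^j)$ to obtain $z^{j+1/2}$;
> - step from $z^j$ along $G(z^{j+1/2})$ to obtain $z^{j+1}$.
>
> Return $(\widehat M_T,\widehat\omega_T)=\frac1T\sum_{j<T}z^{j+1/2}$, a projection $\widehat P_T$ onto $k$ leading eigenvectors of $\widehat M_T$, and the certificate $\tau=\hat f(\widehat M_T)-\hat f(\widehat P_T)$.

## 3 Convergence Analysis of Algorithm 1

We treat the optimization error first and the sampling error second. Define
$$
\rho_{\max}=\max_l\|\Sigma^{(l)}\|,\qquad \hat\rho_{\max}=\max_l\|\widehat\Sigma^{(l)}\|,\qquad \mathbf r_{\max}=\max_l\frac{\operatorname{Tr}\Sigma^{(l)}}{\|\Sigma^{(l)}\|}\ge1 .
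$$
We consider the step sizes
$$
\eta_M=\frac{\eta}{\log L},\qquad \eta_\omega=\frac{\eta}{k\log(d/k)},\qquad \eta=\frac{\theta}{4\hat\rho_{\max}}\sqrt{\frac{\log(d/k)\log L}{k}},\tag{1}
$$
where $\theta>0$. The proof of Wang et al. (their Appendix C.9) uses $\theta=1$. If $\hat\rho_{\max}=0$, then $\hat f\equiv0$, the optimization error is zero, and any step sizes may be used.

**Theorem 1 (Optimization error).** *If $4k\hat\rho_{\max}^2\eta_M\eta_\omega\le1$, then*
$$
\max_{\mathcal F^k}\hat f-\hat f(\widehat M_T)\le\frac1T\left(\frac{k\log(d/k)}{\eta_M}+\frac{\log L}{\eta_\omega}\right).
$$
*For the step sizes (1), the hypothesis reads $\theta\le2\sqrt k$, and the bound equals $8\hat\rho_{\max}k\sqrt{k\log(d/k)\log L}\,/(\theta T)$.*

The proof is in Appendix B.1. The sampling error is controlled by the next statement, which is deterministic.

**Proposition 1 (From most directions to all directions).** *Let $A$ be symmetric, and let $\Sigma\succeq0$ satisfy $\|\Sigma\|\le\rho$ and $\operatorname{Tr}\Sigma\le r\rho$, where $r\ge1$ and $\rho>0$. For $\varepsilon>0$, put*
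$$
\mathcal B=\{u\in\mathbb R^d:\ |u^\top Au|>\varepsilon\,u^\top\Sigma u\}.
$$
*If $\gamma(\mathcal B)\le e^{-4r}$, then $\|A\|\le5\varepsilon\rho$.*

The proof is in Appendix B.2. It explains why the effective rank appears. A standard Gaussian vector $g$ typically has $g^\top\Sigma g=O(r\rho)$. A shift $x$ is comparable to $g$ in this sense once $|x|^2=r$, and such a shift costs only a factor $e^{O(r)}$ in probability.

**Condition 1 (Sub-Gaussian features).** For all $l$ and all $u\in\mathbb R^d$, $\ \|\langle X^{(l)},u\rangle\|_{\psi_2}\le\sigma\,(u^\top\Sigma^{(l)}u)^{1/2}$.

**Theorem 2 (Convergence to the relaxed and the original StablePCA).** *Assume Condition 1 and $n\ge\mathbf r_{\max}$, and use the step sizes (1) with a fixed $0<\theta\le2\sqrt k$. For $t\in[0,n-\mathbf r_{\max}]$, let*
$$
\mathcal E=(8+200\sigma^2)\,\rho_{\max}\,k\left(\sqrt{\frac{\mathbf r_{\max}+t}{n}}+\frac{\sqrt{k\log(d/k)\log L}}{\theta\,T}\right).
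$$
*Then, with probability at least $1-2Le^{-t}$,*
$$
\max_{\mathcal F^k}f-f(\widehat M_T)\le\mathcal E\qquad\text{and}\qquad \max_{\mathcal P^k}f-f(\widehat P_T)\le\mathcal E+\tau .
$$

The proof is in Appendix B.3. At $\theta=1$, our two theorems give the bounds of Theorems 1–3 of Wang et al. under their distributional assumptions and for their whole range of $t$. At $\theta=2\sqrt k$, the optimization term is smaller by a factor $2\sqrt k$.

The step size printed in Section 4 of Wang et al. corresponds to $\theta=1/\log(d/k)$. Theorem 2 covers this choice whenever $2\sqrt k\log(d/k)\ge1$, in particular when $d\ge2k$, but its optimization term is then multiplied by $\log(d/k)$. Appendix A shows that this factor cannot be removed, so the printed value must be read as a misprint for $\theta=1$.

## 4 Conclusions and Discussions

The convergence theorem for StablePCA reduces to a scalar Chernoff bound, a second difference, and a telescoping sum. Proposition 1 does not depend on the sampling model. It gives an effective-rank bound for any symmetric matrix estimator whose relative error in each fixed direction has a suitable exponential tail. We have not revisited the eigengap results of Wang et al., which are separate from the theorem proved here.

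## Appendix A. Additional Theoretical Results

This appendix is not used in the proofs of Theorems 1 and 2.

**Proposition 2 (The printed step size).** *With $\theta=1/\log(d/k)$, there is no constant $C(\sigma)$ for which the bound*
$$
\max_{\mathcal F^k}f-f(\widehat M_T)\le C(\sigma)\,\rho_{\max}k\left(\sqrt{\frac{\mathbf r_{\max}+t}{n}}+\frac{\sqrt{k\log(d/k)\log L}}{T}\right)
$$
*always holds with probability at least $1-2Le^{-t}$.*

*Proof.* Take $k=1$ and $L=2$, and let both sources be $\pm e_1$ with equal probability. Then $\widehat\Sigma^{(l)}=\Sigma^{(l)}=e_1e_1^\top$, $\rho_{\max}=\mathbf r_{\max}=1$, $\sigma=(\log2)^{-1/2}$, and $\eta_M=1/(4\sqrt{\log2\,\log d})$. The matrix part of $z^{j+1/2}$ is proportional to $\exp((j+1)\eta_Me_1e_1^\top)$, so its objective value is
$$
\frac{e^{(j+1)\eta_M}}{e^{(j+1)\eta_M}+d-1}.
$$
For $T=\lfloor\log(d-1)/\eta_M\rfloor$ and $j<T$, this is at most $1/2$, whereas the optimum is $1$. The gap is therefore at least $1/2$ for every sample.

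Since $T\asymp(\log d)^{3/2}$, the proposed bound at $t=2$ is $O(n^{-1/2}+1/\log d)$. This tends to zero as $n,d\to\infty$, although $1-4e^{-2}>0$. ∎

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 1

We use two short lemmas, proved in Appendix C. For positive definite $A$ and $B$, write $K(A,B)=\langle A,\log A-\log B\rangle$.

**Lemma 1.** *If $Z^+=\Pi_k(Z,S)$ and $U\in\mathcal F^k$, then $\langle S,U-Z^+\rangle\le\langle\log Z^+-\log Z,\ U-Z^+\rangle$.*

**Lemma 2.** *If $A,B\succ0$ have trace $k$ and $S$ is symmetric, then $K(A,B)\ge0$ and $|\langle S,A-B\rangle|\le2\|S\|\sqrt{k\,K(A,B)}$.*

With $k=1$ and diagonal matrices, both lemmas apply to the simplex as well. Give pairs the sum of the two inner products, and define
$$
\Lambda(M,\omega)=\Big(\frac{\log M}{\eta_M},\frac{\log\omega}{\eta_\omega}\Big),\qquad D(y,z)=\langle y,\Lambda(y)-\Lambda(z)\rangle .
$$
Fix $u=(U,\xi)\in\mathcal F^k\times\Delta^L$. For $y=(M,\omega)$ we have
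$$
\langle G(y),u\rangle=\langle\widehat\Sigma(\omega),U\rangle-\langle\widehat\Sigma(\xi),M\rangle,\qquad\text{so that}\qquad\langle G(y),y\rangle=0.\tag{2}
$$

**Step 1: the cross term.** Let $M,M'\in\mathcal F^k$ and $\omega,\omega'\in\Delta^L$ be positive definite. Lemma 2 with $S=\operatorname{sign}(\omega-\omega')$ gives $\|\omega-\omega'\|_1\le2\sqrt{K(\omega,\omega')}$. Also $\|\widehat\Sigma(\omega-\omega')\|\le\hat\rho_{\max}\|\omega-\omega'\|_1$. A second use of Lemma 2 yields
$$
|\langle\widehat\Sigma(\omega-\omega'),M-M'\rangle|\le4\hat\rho_{\max}\sqrt{k\,K(M,M')K(\omega,\omega')}\le\frac{K(M,M')}{\eta_M}+\frac{K(\omega,\omega')}{\eta_\omega}.\tag{3}
$$
The last step is the AM–GM inequality together with $4k\hat\rho_{\max}^2\eta_M\eta_\omega\le1$.

**Step 2: one iteration.** Write $z,y,w$ for $z^j,z^{j+1/2},z^{j+1}$. Then
$$
\begin{aligned}
\langle G(y),u-w\rangle&\le\langle\Lambda(w)-\Lambda(z),u\rangle-D(w,z),\\
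\langle G(z),w-y\rangle&\le D(w,z)-D(w,y)-D(y,z),\\
\langle G(y)-G(z),w-y\rangle&\le D(w,y)+D(y,z).
\end{aligned}
$$
The first line is Lemma 1 for the step to $w$, tested at $u$. The second is Lemma 1 for the step to $y$, tested at $w$. For the third, the left side equals
$$
\langle\widehat\Sigma(\omega_y-\omega_z),M_w-M_y\rangle-\langle\widehat\Sigma(\omega_w-\omega_y),M_y-M_z\rangle,
$$
and we apply (3) to each term. Adding the three lines and using $\langle G(y),y\rangle=0$ leaves
$$
\langle G(z^{j+1/2}),u\rangle\le\langle\Lambda(z^{j+1})-\Lambda(z^j),u\rangle .
$$

**Step 3: summation.** All eigenvalues of the iterates lie in $(0,1]$, so $\langle\Lambda(z^T),u\rangle\le0$. Summing over $j$ and using (2),
$$
T\Big[\langle\widehat\Sigma(\widehat\omega_T),U\rangle-\langle\widehat\Sigma(\xi),\widehat M_T\rangle\Big]\le-\langle\Lambda(z^0),u\rangle=\frac{k\log(d/k)}{\eta_M}+\frac{\log L}{\eta_\omega}.
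$$
The first term in brackets is at least $\hat f(U)$. Take $U$ to maximize $\hat f$, and take $\xi$ to be the vertex attaining $\hat f(\widehat M_T)$. This proves the bound. The last assertion follows by substituting (1), for which $4k\hat\rho_{\max}^2\eta_M\eta_\omega=\theta^2/(4k)$. ∎

### B.2 Proof of Proposition 1

Fix $x$ with $|x|^2=r$, and let $g\sim\gamma$. By the formula for the Gaussian density and Cauchy–Schwarz,
$$
\mathbb P(g\pm x\in\mathcal B)=\mathbb E\big[\mathbf 1_{\mathcal B}(g)\,e^{\pm\langle g,x\rangle-r/2}\big]\le\gamma(\mathcal B)^{1/2}e^{r/2}\le e^{-3/2}.
$$
Moreover $\mathbb P(g\in\mathcal B)\le e^{-4}$, and $\mathbb P(g^\top\Sigma g>2r\rho)\le\frac12$ by Markov's inequality. Since $2e^{-3/2}+e^{-4}+\frac12<1$, there is a point $g$ with $g^\top\Sigma g\le2r\rho$ such that $g-x$, $g$ and $g+x$ all lie outside $\mathcal B$. With $q(v)=v^\top Av$, the parallelogram law gives
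$$
2|q(x)|=|q(g+x)+q(g-x)-2q(g)|\le\varepsilon\,\big(2x^\top\Sigma x+4g^\top\Sigma g\big)\le10\,\varepsilon r\rho .
$$
Thus $|x^\top Ax|\le5\varepsilon\rho|x|^2$ on a whole sphere, and $\|A\|\le5\varepsilon\rho$. ∎

### B.3 Proof of Theorem 2

Write $r=\mathbf r_{\max}$, $\rho=\rho_{\max}$ and $s=\sqrt{(r+t)/n}\in(0,1]$. In Steps 1 and 2, fix a source and drop its superscript. Let $\mathcal B$ be the random set of Proposition 1 for $A=\widehat\Sigma-\Sigma$ and $\varepsilon=5\sigma^2s$.

**Step 1: one direction.** Fix $u$ with $u^\top\Sigma u>0$, and let $Y=\langle X,u\rangle^2/(\sigma^2u^\top\Sigma u)$. Condition 1 says that $\mathbb Ee^Y\le2$. Comparing power series, $e^{\pm sY}\le1\pm sY+s^2(e^Y-1)$. Hence
$$
\mathbb Ee^{\pm sY}\le1\pm s\,\mathbb EY+s^2\le e^{\pm s\,\mathbb EY+s^2}.
$$
The event $u\in\mathcal B$ says that the mean of $n_l$ independent copies of $Y$ differs from $\mathbb EY$ by more than $5s$. By Markov's inequality applied to the exponential,
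$$
\mathbb P(u\in\mathcal B)\le2e^{n_l(s^2-5s^2)}\le2e^{-4(r+t)} .
$$
The same bound holds if $u^\top\Sigma u=0$, because then $\langle X,u\rangle=0$ almost surely.

**Step 2: all directions.** By Fubini's theorem, $\mathbb E\gamma(\mathcal B)\le2e^{-4(r+t)}$. So $\gamma(\mathcal B)\le e^{-4r}$ except with probability at most $2e^{-4t}\le2e^{-t}$. Proposition 1 and a union bound over the sources give, with probability at least $1-2Le^{-t}$,
$$
\max_l\|\widehat\Sigma^{(l)}-\Sigma^{(l)}\|\le\delta:=25\sigma^2\rho s .
$$

**Step 3: conclusion.** On this event, $\hat\rho_{\max}\le(1+25\sigma^2)\rho$. Also $|f-\hat f|\le k\delta$ on $\mathcal F^k$, whose elements are positive semidefinite with trace $k$. For every $M\in\mathcal F^k$, Theorem 1 therefore gives
$$
\begin{aligned}
\max_{\mathcal F^k}f-f(M)&\le2k\delta+\Big[\max_{\mathcal F^k}\hat f-\hat f(\widehat M_T)\Big]+\Big[\hat f(\widehat M_T)-\hat f(M)\Big]\\
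&\le50\sigma^2\rho ks+(8+200\sigma^2)\rho k\,\frac{\sqrt{k\log(d/k)\log L}}{\theta T}+\Big[\hat f(\widehat M_T)-\hat f(M)\Big]\\
&\le\mathcal E+\Big[\hat f(\widehat M_T)-\hat f(M)\Big].
\end{aligned}
$$
Taking $M=\widehat M_T$ proves the first claim. Taking $M=\widehat P_T$ and using $\mathcal P^k\subseteq\mathcal F^k$ proves the second. ∎

## Appendix C. Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

By the definition of $\Pi_k$,
$$
\log Z^+-\log Z=S+\nu I-N,\qquad N=\sum_i\max\{\lambda_i+\nu,0\}\,v_iv_i^\top\succeq0 .
$$
Pair both sides with $U-Z^+$. The term $\nu I$ contributes nothing, since the traces agree. The matrix $Z^+$ is the identity on the range of $N$, so $-\langle N,U-Z^+\rangle=\langle N,I-U\rangle\ge0$. ∎

### C.2 Proof of Lemma 2

Diagonalize $A=\sum_ia_iu_iu_i^\top$ and $B=\sum_jb_jv_jv_j^\top$, and put
$$
c_{ij}=u_i^\top v_j,\qquad s_{ij}=u_i^\top Sv_j,\qquad h_{ij}=a_i\log(a_i/b_j)-a_i+b_j .
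$$
Each row and column of $(c_{ij}^2)$ sums to $1$, and each row and column of $(s_{ij}^2)$ sums to at most $\|S\|^2$. Taylor's formula for $x\log x$ gives $(a_i-b_j)^2\le2(a_i+b_j)h_{ij}$. Since the traces agree, $K(A,B)=\sum_{i,j}c_{ij}^2h_{ij}\ge0$. By Cauchy–Schwarz,
$$
\langle S,A-B\rangle^2=\Big(\sum_{i,j}s_{ij}c_{ij}(a_i-b_j)\Big)^2\le\Big(\sum_{i,j}2s_{ij}^2(a_i+b_j)\Big)\Big(\sum_{i,j}c_{ij}^2h_{ij}\Big)\le4k\|S\|^2K(A,B).\qquad∎
$$
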